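# Likelihood estimation from positive and unlabeled data with a dimension-free number of labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood classification from positive and unlabeled data needs no class prior, but it needs the likelihood of the positive class, for which labeled samples are scarce. We determine how far unlabeled data can replace these samples when a positive measurement is a signal plus Gaussian sensor noise in $\mathbb R^d$. The signal has an arbitrary distribution of bounded radius, and nothing is known about the negative class or the class prior. In high dimension, estimating the likelihood to total variation error $\varepsilon$ from positives alone takes $\Theta(d/\varepsilon^4)$ samples. With unlabeled data, $\Theta(1/\varepsilon^6)$ positives are necessary and sufficient, independently of $d$. The number of unlabeled samples needed for this saving is $d\exp(\Theta(1/\varepsilon^2))$. The results extend to signals covered by $K$ balls, with nearly linear dependence of the number of positives on $K$, and to the resulting classifier.

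**Keywords:** Classification from positive and unlabeled data, likelihood invariance, semi-supervised density estimation, Gaussian convolution, minimax rate

## 1. Introduction

Classification from positive and unlabeled data (PUC) suits instruments that record many unidentified objects but few reference objects. In the single molecule measurement of Yoshida, Washio, Ohshiro and Taniguchi [15], for example, each sensor is used for one task only, and just 20 labeled pulses are available for training.

Let $p$ and $q$ be the positive and negative likelihoods, and let $f=\pi p+(1-\pi)q$ be the density of the unlabeled data. The starting point of [15] is that $p\ge q$ is equivalent to $p\ge f$ for every prior $\pi$. When unlabeled data are plentiful, the remaining problem is therefore to estimate $p$. The Enhanced Likelihood PUC (EL-PUC) of [15] tries to improve a Gaussian kernel estimate of $p$ by using the unlabeled data as well. This raises a basic question: how many labeled positives can unlabeled data save when the prior and the negative class are unknown?

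We answer it for the likelihoods that a Gaussian kernel represents, namely the laws of an arbitrary signal observed through Gaussian noise. There are two difficulties. First, even exact knowledge of $f$ gives only the inequality $\pi p\le f$, which infinitely many likelihoods satisfy. Second, the negative class can imitate or mask the variation of the signal, so the principal components of the unlabeled data need not be informative.

Our results are the following. Here the signal is covered by $K$ unknown balls of radius $R$, and $\Lambda=\log(eK/\pi)$.

1. We construct an estimator with total variation error $\varepsilon$ from $O_R(K\Lambda^2/\varepsilon^6)$ positives and $d\exp(O_R(\Lambda^2/\varepsilon^2))$ unlabeled samples. It does not use $\pi$.
2. For $d\ge\varepsilon^{-2}$, order $K/\varepsilon^6$ positives are necessary even if $f$ is known. Using fewer than order $Kd/\varepsilon^4$ positives requires $Kd\exp(\Omega(1/\varepsilon^2))$ unlabeled samples.
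3. Consequently, for fixed $K,R,\pi$, with $n\le cd^3$ positives and $m$ unlabeled samples, the minimax error has order
$$\min\Big\{1,\ \Big(\frac dn\Big)^{1/4},\ \frac1{n^{1/6}}+\frac1{\sqrt{\log(2+m/d)}}\Big\}.\tag{1}$$
4. The exponent 6 is also optimal for maximum likelihood classification.
5. At fixed accuracy, the dimension-free number of labels can be attained in time polynomial in $d$.

## 2. Problem setting

Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$ and $\gamma_v=\gamma(\cdot-v)$. We identify a density with its measure, and write $\mathrm{TV}(P,P')=\sup_B|P(B)-P'(B)|$.

**Assumption 1.** The data sets $D_P$ and $D_U$ are independent. They consist of $n$ i.i.d. samples from $P$ and $m$ i.i.d. samples from $F=\pi P+(1-\pi)Q$, where $\pi\in(0,1)$ and $Q$ is an arbitrary distribution. □

**Assumption 2.** $P=\mu*\gamma$, where the signal distribution $\mu$ is supported in a union of $K$ balls of radius $R$. □

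The first assumption is likelihood invariance. The second is stronger than the smoothness assumed in [15], but concerns the positive class only. It covers any known noise covariance after whitening, and every compactly supported signal for suitable $K$ and $R$. The learner knows $K$ and $R$, but not $\mu$, the centers of the balls, $Q$ or $\pi$. An estimator $\hat P$ is *$\varepsilon$-accurate* if $\mathrm{TV}(\hat P,P)\le\varepsilon$ with probability at least $0.9$, for all such $P$ and $Q$.

A classifier is a set $B$ on which the positive label is returned. Its balanced error, which does not depend on the prior at the measurement stage, is
$$\mathrm{err}(B)=\frac{P(B^c)+Q(B)}2=\frac12-\frac{P(B)-F(B)}{2(1-\pi)}.\tag{2}$$
The maximum likelihood rule minimizes it.

Constants $c,C$ may change from line to line. They are universal except in Subsection 4.4, and $C_R$ depends only on $R$. We use the following known results.

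**(F1)** [5,14] On a class of sets of VC dimension $v\ge1$, the empirical measure $\hat F$ of $m$ samples satisfies $\mathrm E\sup_B|\hat F(B)-F(B)|\le C\sqrt{v/m}$. Intersections of $M\ge2$ halfspaces have VC dimension at most $CdM\log M$.

**(F2)** [5] Given $N\ge2$ densities and $n$ samples from $P$, the minimum distance estimate selects one whose error is, with probability $0.98$, at most three times the smallest error plus $C\sqrt{(\log N)/n}$.

**(F3)** [14] Let $w(T)$ be the Gaussian width of a subset $T$ of a Hilbert space. Then $T$ has an $\eta$-net of size $\exp(Cw(T)^2/\eta^2)$ (Sudakov). An $L$-Lipschitz map multiplies the width by at most $L$ (Sudakov–Fernique).

**(F4)** [9] A smooth positive density $u\gamma$ satisfies $\mathrm{KL}(u\gamma\,\|\,\gamma)\le\frac12\int|\nabla\log u|^2u\gamma$.

**(F5)** [10] Let $Y$ be a random vector with finitely many values, and $U$ a subspace of dimension at most $j$. Some subspace $U'$ spanned by at most $2j$ values of $Y$ satisfies $\mathrm E\,\mathrm{dist}(Y,U')^2\le2\,\mathrm E\,\mathrm{dist}(Y,U)^2$. This is the column selection theorem of Guruswami and Sinop, applied to the columns $\Pr(Y=y)^{1/2}y$.

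## 3. Related work

Two lines of research bear on this problem. The first concerns what can be learned without the class prior. The prior is not identifiable without further assumptions [2], but the balanced error can be optimized without it [12,15]. These results do not reduce the number of positives needed. The analysis of EL-PUC gives a conditional comparison of pointwise mean square errors rather than a sample size bound. More generally, improvements of minimax rates by unlabeled data are known to be delicate [8].

The second is semi-verified learning, introduced by Charikar, Steinhardt and Valiant [3]. A large contaminated sample produces a list of candidates, and a small trusted sample selects one. The closest result to ours is that of Chen, Compton, Kane and Li [4]. For a single Gaussian $P=\gamma_v$ and $\pi\le1/2$, they construct a list of size $\exp(O(\log^2(1/\pi)/\varepsilon^2))$, so that $O(\log^2(1/\pi)/\varepsilon^4)$ trusted samples suffice. Their theorem also locates heavy atoms of a mixture. It does not locate a diffuse signal, because $F$ need not contain an appreciable multiple of $\gamma_\theta$ for any $\theta$ in the support of $\mu$. We pass from one Gaussian to the whole nonparametric class by showing that $F$ does contain Gaussians centered at the *posterior means* of the signal.

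Without unlabeled data, the sample complexity of Gaussian mixtures is at least linear in $d$ [1,6]. Projection of the mixing distribution on a principal subspace is used in [6]. The use of log-density gradients to find low-dimensional structure appears in [7], and its combination with (F4) is taken from [16].

## 4. Proposed method and theoretical analysis

### 4.1. A dictionary from unlabeled data

We first list the vectors $v$ for which $F$ contains a multiple of $\gamma_v$. For known $F$ this is the theorem of [4]. We give a proof because we need $m$ to be linear in $d$. It rests on Mourtada's comparison inequality for the Wills functional [13], whose short argument we recall.

**Lemma 1.** There is a universal $c_1>0$ such that any $M\ge2$ points $v_i$ with pairwise distances at least $\delta$ satisfy
$$\log\int\max_i\gamma_{v_i}\ \ge\ c_1\delta\sqrt{\log M}-\delta^2/4.$$

*Proof.* For a centered Gaussian vector $G\in\mathbb R^M$, put $W(G)=\mathrm E\max_i\exp(G_i-\frac12\mathrm EG_i^2)$. The integral equals $W(G)$ for $G_i=\langle v_i,g\rangle$, where $g\sim\gamma$. Let $G'$ be independent of $G$, with independent coordinates of variance $\delta^2/2$.

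For $\beta\ge1$, the function $\Phi(z)=(\sum_ie^{\beta z_i})^{1/\beta}$ satisfies $\sum_j\partial_{ij}\Phi=\partial_i\Phi$, and $\partial_{ij}\Phi\le0$ for $i\ne j$. Let $Z(t)$ be $\sqrt t\,G+\sqrt{1-t}\,G'$ with half its variance subtracted from each coordinate. Gaussian integration by parts gives
$$\frac d{dt}\mathrm E\Phi(Z(t))=-\frac14\sum_{i\ne j}\big(|v_i-v_j|^2-\delta^2\big)\,\mathrm E\,\partial_{ij}\Phi(Z(t))\ge0.$$
Letting $\beta\to\infty$ yields $W(G)\ge W(G')$. Jensen's inequality gives $\log W(G')\ge\mathrm E\max_iG_i'-\delta^2/4$, and $\mathrm E\max_iG'_i\ge c_1\delta\sqrt{\log M}$. □

**Lemma 2.** There are universal constants $C_0,H_0\ge1$ with the following property. If $H\ge H_0$ and $m\ge de^{4H}$, one can construct from $D_U$ a set $\mathcal V$ of at most $e^{2H}$ points such that, with probability $0.98$, for all $v$ and all integers $1\le L\le\sqrt H$,
$$F\ge e^{-L}\gamma_v\quad\Longrightarrow\quad\mathrm{dist}(v,\mathcal V)\le C_0L/\sqrt H.\tag{3}$$

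*Proof.* Let $M=\lceil e^H\rceil$, and let $\mathcal B$ consist of the intersections of at most $M$ open or closed halfspaces. By (F1), $|\hat F-F|\le1/M$ on $\mathcal B$ with probability $0.98$. On this event, every $v$ with $F\ge e^{-L}\gamma_v$ belongs to
$$S_L=\{v:\ e^{-L}\gamma_v(B)\le\hat F(B)+1/M\ \text{ for all }B\in\mathcal B\}.$$

Take any $M$ points of $S_L$. Their Voronoi cells $B_i$, with ties broken by index, belong to $\mathcal B$ and partition $\mathbb R^d$. Hence
$$\int\max_i\gamma_{v_i}=\sum_i\gamma_{v_i}(B_i)\le2e^L.$$
Put $C_0=\max\{1,3/c_1\}$ and $\delta_L=C_0L/\sqrt H$. For large $H_0$ we have $\delta_L^2/4\le L$. If the points were $\delta_L$-separated, Lemma 1 would bound the integral below by $e^{2L}>2e^L$.

A maximal $\delta_L$-separated subset of $S_L$ therefore has fewer than $M$ points. Let $\mathcal V$ be the union of these subsets over $L\le\sqrt H$. □

### 4.2. Subspace Likelihood PUC (SL-PUC)

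We now show that a few points of $\mathcal V$ span a subspace that describes $P$. Suppose first that $\mu$ is supported in one ball of radius $R$, and let $p=\mu*\gamma$. Define
$$w_x(\theta)=\frac{\gamma(x-\theta)}{p(x)},\qquad b(x)=\int\theta\,w_x\,d\mu,\qquad\xi(x)=\int w_x^2\,d\mu\ge1.$$
Thus $w_x\mu$ is the posterior law of the signal given the measurement $x$, and $b(x)$ is its mean.

**Lemma 3.** The following hold.

(a) $p(z)\ge e^{-R^2/2}\,\xi(x)^{-1}\,\gamma_{b(x)}(z)$ for all $x,z$.

(b) $\mathrm E_{X\sim P}\,\xi(X)\le e^{4R^2}$.

(c) $\langle b(x)-v,y\rangle^2\le\xi(x)\int\langle\theta-v,y\rangle^2d\mu$ for all $x,v,y$.

*Proof.* Let $\nu=w_x\mu$. Since $p(z)=\int\gamma(z-\theta)w_x(\theta)^{-1}d\nu$, Jensen's inequality gives
$$\log p(z)\ge\log\gamma(z-b(x))-\frac12\int|\theta-b(x)|^2d\nu-\int\log w_x\,d\nu.$$
The first integral is at most $R^2$. The second is at most $\log\int w_x\,d\nu=\log\xi(x)$. This proves (a).

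By convexity, $1/p(x)\le\int\gamma(x-\theta')^{-1}d\mu(\theta')$. Therefore
$$\mathrm E\,\xi(X)\le\iiint\frac{\gamma(x-\theta)^2}{\gamma(x-\theta')}\,dx\,d\mu(\theta)\,d\mu(\theta')=\iint e^{|\theta-\theta'|^2}d\mu\,d\mu\le e^{4R^2}.$$
Part (c) is the Cauchy–Schwarz inequality in $L^2(\mu)$. □

By (a), the posterior means are close to the dictionary. By (c), they are also close to a low-dimensional subspace, even when the signal itself is not. The next lemma combines these facts. Put $R'=2R+C_0$.

**Lemma 4.** Let $\mu$ be supported in one ball of radius $R$. Suppose that (3) holds and that $F\ge e^{-\lambda}P$ with $\lambda\ge1$. Let $j\ge1$ be an integer with $H\ge C_R\lambda^2j$. Then there are $v_0,\dots,v_{2j}\in\mathcal V$, not necessarily distinct, and a distribution $\mu'$ supported in their affine hull within distance $R'$ of $v_0$, such that
$$\mathrm{TV}(P,\mu'*\gamma)\le C_R/\sqrt j.$$

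*Proof.* All expectations are over $X\sim P$.

*Rounding the posterior mean.* Let $L(x)=\lceil\lambda+R^2/2+\log\xi(x)\rceil$. Lemma 3(a) gives $F\ge e^{-L(x)}\gamma_{b(x)}$. Lemma 3(b) and $(\log\xi)^2\le\xi$ give $\mathrm EL(X)^2\le C_R\lambda^2$. By the assumption on $H$, we have $L(X)\le\sqrt H$ with probability at least $1/2$.

Applying (3) at one such point gives $v_0\in\mathcal V$ within $C_0$ of the ball. The support of $\mu$ and every $b(x)$ are then within $R'$ of $v_0$.

Let $v(x)$ be a point of $\mathcal V$ nearest to $b(x)$. Then $|b(x)-v(x)|\le R'L(x)/\sqrt H$ for every $x$. This follows from (3) if $L(x)\le\sqrt H$, and from $|b(x)-v_0|\le R'$ otherwise. Thus
$$\mathrm E|b(X)-v(X)|^2\le C_R/j.\tag{4}$$

*Choosing the subspace.* The matrix $\int(\theta-v_0)(\theta-v_0)^\top d\mu$ has trace at most $R'^2$. Let $U$ be spanned by its $\min\{j,d\}$ leading eigenvectors. The remaining eigenvalues are at most $R'^2/j$. Taking the supremum in Lemma 3(c) over unit vectors $y\perp U$ gives
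$$\mathrm{dist}(b(x)-v_0,U)^2\le\xi(x)R'^2/j.$$
With Lemma 3(b) and (4), this yields $\mathrm E\,\mathrm{dist}(v(X)-v_0,U)^2\le C_R/j$.

Apply (F5) to $Y=v(X)-v_0$, and use (4) again. We obtain $v_1,\dots,v_{2j}\in\mathcal V$ such that the affine hull $V$ of $v_0,\dots,v_{2j}$ satisfies
$$\mathrm E\,\mathrm{dist}(b(X),V)^2\le C_R/j.\tag{5}$$

*Projecting the signal.* Move the origin to $v_0$, write $x=(x_V,x_\perp)$, and let $\mu'$ be the orthogonal projection of $\mu$ on $V$. The laws $P$ and $\mu'*\gamma$ have the same $x_V$-marginal. Under the latter, $x_\perp$ is an independent standard Gaussian vector. Since $\nabla\log(p/\gamma)=b$, applying (F4) to the conditional law of $x_\perp$ given $x_V$ yields
$$\mathrm{KL}(P\,\|\,\mu'*\gamma)\le\tfrac12\,\mathrm E\,\mathrm{dist}(b(X),V)^2.$$
Eq. (5) and Pinsker's inequality finish the proof. □

**Lemma 5.** The laws $\mu*\gamma$, with $\mu$ supported in a given $k$-dimensional ball of radius $r$, have an $\eta$-net in total variation of size at most $\exp(C_rk/\eta^2)$.

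*Proof.* Center the ball at the origin, and consider the map $\theta\mapsto\gamma_\theta/\gamma\in L^2(\gamma)$. Its derivative in a unit direction $y$ has squared norm $e^{|\theta|^2}(1+\langle\theta,y\rangle^2)$, so it is $C_r$-Lipschitz on the ball. By (F3), its image has width at most $C_r\sqrt k$. The closed convex hull of the image has the same width and contains every $(\mu*\gamma)/\gamma$. Apply Sudakov's inequality, and bound total variation by the $L^2(\gamma)$ distance. □

We can now define the estimator, which we call SL-PUC. For constants $A_1,A_2$ depending only on $R$, set
$$J=\lceil A_1/\varepsilon^2\rceil,\qquad H=\min\Big\{\frac14\log\frac md,\ \frac{n\varepsilon^4}{A_2K}\Big\}.$$

1. Construct $\mathcal V$ from $D_U$ by Lemma 2.
2. For every tuple $v_0,\dots,v_{2J}\in\mathcal V$, take the $J^{-1/2}$-net of Lemma 5 for the ball of radius $R'$ about $v_0$ in their affine hull. Let $\mathcal L$ be the union of these nets.
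3. Form all mixtures of $K$ members of $\mathcal L$ whose weights are multiples of $1/(KJ)$.
4. Select one of these mixtures by (F2), using $D_P$.

None of these steps uses $\pi$ or a bound on it.

### 4.3. Theoretical accuracy of SL-PUC

**Theorem 1.** Let $0<\varepsilon<1$ and $\Lambda=\log(eK/\pi)$.

(a) In every dimension, SL-PUC is $\varepsilon$-accurate if
$$n\ge C_RK\Lambda^2/\varepsilon^6\qquad\text{and}\qquad m\ge d\exp(C_R\Lambda^2/\varepsilon^2).$$

(b) Without unlabeled data, an $\varepsilon$-accurate estimator exists if $n\ge C_RKd\log(eK)/\varepsilon^4$.

*Proof.* (a) We choose $A_1$ first, then $A_2$, and finally the constant in the statement. The last choice makes $H/(\Lambda^2J)$ as large as needed. Assume that (3) holds.

Write $P=\sum_{i\le K}a_iP_i$, where the signal of $P_i$ lies in the $i$th ball, and put $t_i=\min\{1,Ka_i\}$. The components with $t_i<1/J$ have total weight at most $1/J$. For each other component, let
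$$\lambda_i=\Lambda+\log(1/t_i),\qquad j_i=\lceil Jt_i\rceil\le J.$$
Then $F\ge\pi a_iP_i\ge e^{-\lambda_i}P_i$, and
$$\lambda_i^2j_i\le2J\Lambda^2\,t_i\big(1+\log(1/t_i)\big)^2\le3J\Lambda^2.$$
Lemma 4 applies, so $P_i$ is within $C_R/\sqrt{Jt_i}$ of a member of $\mathcal L$. Moreover,
$$\sum_i\frac{a_i}{\sqrt{t_i}}\le\sum_i\Big(a_i+\sqrt{a_i/K}\Big)\le2.$$
Rounding the weights costs at most $1/J$. Some mixture in Step 3 is therefore within $C_R/\sqrt J$ of $P$. This is at most $\varepsilon/6$ for large $A_1$.

Since $J\le H$, we have $\log|\mathcal L|\le2H(2J+1)+C_RJ^2\le C_RJH$. There are at most $(e(J+1))^K$ weight vectors, so Step 3 produces at most $\exp(C_RKJH)$ candidates. They are independent of $D_P$. By (F2), the final error is at most
$$\varepsilon/2+C_R\sqrt{KJH/n},$$
which is at most $\varepsilon$ for large $A_2$. The total failure probability is at most $0.04$.

(b) We locate the balls by subsets of the sample, as in the compression method of [1]. Let $\eta=c\varepsilon$, $k=\lceil d/\eta\rceil$ and $N=\lceil2kK/\eta\rceil\le n/2$.

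Consider a component with $a_i\ge\eta/K$. By Chebyshev's inequality, it supplies at least $k$ of the first $N$ positives, except with probability $2\eta$. The mean noise of the first $k$ of these has norm at most $1$, except with probability $d/k\le\eta$. In that case its ball lies within distance $2R+1$ of their average. The expected weight of the components that are too light or are not located is at most $4\eta$. With probability $0.98$, this weight is at most $200\eta$.

For every $k$-subset of these $N$ positives, take the $\eta$-net of Lemma 5 for the $d$-dimensional ball of radius $2R+1$ about its average. The logarithm of the size of the union is at most
$$k\log(eN/k)+C_Rd/\eta^2\le C_Rd\log(eK)/\eta^2.$$
Form mixtures as in Step 3 with $J=\lceil1/\eta\rceil$, and apply (F2) to the remaining positives. □

The exponent 6 has a simple interpretation. About $\varepsilon^{-2}$ directions describe the likelihood. Naming a direction in the dictionary takes about $\varepsilon^{-2}$ bits, and deciding each bit takes about $\varepsilon^{-2}$ positives.

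**Corollary 1.** Assume the conditions of Theorem 1(a). Let $\mathcal C$ be a class of sets of VC dimension $v\ge1$, with $m\ge Cv/\varepsilon^2$. If $\hat B$ maximizes $\hat P(B)-\hat F(B)$ over $\mathcal C$ up to $\varepsilon$, then with probability $0.9$,
$$\mathrm{err}(\hat B)\le\inf_{B\in\mathcal C}\mathrm{err}(B)+3\varepsilon/(1-\pi).$$
If $F$ is known, a maximizer of $\hat P(B)-F(B)$ over all measurable sets has, with probability $0.9$, error within $\varepsilon/(1-\pi)$ of the maximum likelihood rule.

*Proof.* By the proof of Theorem 1 and (F1), with probability $0.9$ the first criterion is within $2\varepsilon$ of $P-F$ uniformly on $\mathcal C$. The second is within $\varepsilon$ of $P-F$ on all sets. Apply Eq. (2). □

### 4.4. Optimality of the sample sizes

In this subsection constants may depend on $R>0$ and $\pi$. Fix $0<\rho\le\min\{R,1\}$ with $e^{32\rho^2}\le\pi^{-1/2}$. For an $r$-dimensional subspace $U$ with projection $\Pi_U$, let $p_U=u_U\gamma$ be the likelihood of a signal uniform on the sphere of radius $\rho$ in $U$. Put $s=\rho^4/(2r)$.

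**Lemma 6.** The following hold for large $r$.

(a) $u_U(x)\le\exp(\rho^2|\Pi_Ux|^2/(2r))$ and $\mathrm{KL}(p_U\|\gamma)\le s$.

(b) If $32r\le k\le d$, there are at least $e^{crk}$ subspaces of dimension $r$ in $\mathbb R^k\subseteq\mathbb R^d$, any two of which satisfy
$$\|p_U-\gamma\|_1+\|p_{U'}-\gamma\|_1-\|p_U+p_{U'}-2\gamma\|_1\ge0.04\sqrt s.\tag{6}$$

*Proof.* A coordinate $\omega$ of a uniform unit vector in $\mathbb R^r$ satisfies $\mathrm Ee^{t\omega}\le e^{t^2/(2r)}$. This gives the bound on $u_U$. It also gives $\mathrm E_\gamma u_U^2=\mathrm Ee^{\rho^2\omega}\le e^s$, which implies the bound on the divergence.

Let $h_U(x)=\rho^2(|\Pi_Ux|^2-r)/(2r)$. Direct calculation shows that
$$\mathrm E_\gamma h_U=0,\qquad\mathrm E_\gamma h_U^2=\mathrm E_\gamma u_Uh_U=s,\qquad\mathrm E_\gamma h_Uh_{U'}=\frac sr\,\mathrm{tr}(\Pi_U\Pi_{U'}).$$
Hence $\mathrm E_\gamma(u_U-1-h_U)^2\le e^s-1-s\le s^2$. By the central limit theorem and uniform integrability, $\mathrm E_\gamma|h_U|/\sqrt s$ tends to the mean absolute value of a standard normal variable, which exceeds $0.797$. So $\|p_U-\gamma\|_1\ge0.79\sqrt s$ for large $r$. If $\mathrm{tr}(\Pi_U\Pi_{U'})\le r/8$, then
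$$\|p_U+p_{U'}-2\gamma\|_1\le\|h_U+h_{U'}\|_{L^2(\gamma)}+2s\le1.5\sqrt s+2s\le1.54\sqrt s,$$
and (6) follows.

It remains to find the subspaces. Let $U'=OU$ with $O$ uniform on $SO(k)$. The function $\mathrm{tr}(\Pi_U\Pi_{U'})^{1/2}=\|\Pi_UO\Pi_U\|_{\mathrm F}$ is 1-Lipschitz in $O$ for the Frobenius norm. Its mean is at most $r/\sqrt k\le\sqrt{r/32}$. Such a function exceeds its mean by $t$ with probability at most $e^{-ckt^2}$ [11]. Thus the trace exceeds $r/8$ with probability at most $e^{-crk}$. Independent sampling and a union bound over pairs give the required family, with a smaller $c$. □

**Theorem 2.** There is $c=c(R,\pi)>0$ such that the following hold for all $K\ge1$, $\varepsilon\le c$ and $d\ge\varepsilon^{-2}$, even if $\pi$ is known.

(a) Every $\varepsilon$-accurate estimator needs $n\ge cK/\varepsilon^6$, even if it is given $F$ exactly. The same is true of every classifier whose error is within $\varepsilon/(1-\pi)$ of the maximum likelihood rule with probability $0.9$, for all $P$ and $Q$.

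(b) Every $\varepsilon$-accurate estimator based on $D_P$ and $D_U$ needs
$$n\ge cKd/\varepsilon^4\qquad\text{or}\qquad m\ge Kd\,e^{c/\varepsilon^2}.$$

*Proof.* Take $r=\lfloor\rho^4/(2\cdot10^6\varepsilon^2)\rfloor$. For small $\varepsilon$, the integer $r$ is large, $32r\le d$, and $1000\varepsilon\le\sqrt s\le2000\varepsilon$.

*Reduction to testing.* Fix $k\in[32r,d]$ and a family of $N$ subspaces from Lemma 6(b). Greedy selection gives at least $(\sqrt N/2)^K\ge e^{cKrk}$ words $\mathbf U=(U_1,\dots,U_K)$, any two differing in at least $K/2$ places. For centers $z_1,\dots,z_K$, define
$$P_{\mathbf U}=\frac1K\sum_ip_{U_i}(\cdot-z_i),\qquad G=\frac1K\sum_i\gamma_{z_i}.$$
Each $P_{\mathbf U}$ satisfies Assumption 2, and $\mathrm{KL}(P_{\mathbf U}\|G)\le s$ by convexity.

Consider the loss
$$\ell_{\mathbf U}(B)=\tfrac12\|P_{\mathbf U}-G\|_1-\big(P_{\mathbf U}(B)-G(B)\big).$$
For distinct words and every $B$,
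$$2\ell_{\mathbf U}(B)+2\ell_{\mathbf U'}(B)\ge\|P_{\mathbf U}-G\|_1+\|P_{\mathbf U'}-G\|_1-\|P_{\mathbf U}+P_{\mathbf U'}-2G\|_1.$$
As the centers move apart, the right side tends to the average over $i$ of the left side of (6). This average is at least $0.02\sqrt s\ge20\varepsilon$. Fix the centers so that the right side is at least $16\varepsilon$ for all pairs. A set $B$ can then have loss below $4\varepsilon$ for only one word.

An estimate with error $\varepsilon$ yields a set with loss at most $2\varepsilon$, by maximizing $\hat P(B)-G(B)$. If $\mathrm{TV}(F,G)\le\varepsilon/2$, a classifier as in (a) has loss at most $3\varepsilon$, by Eq. (2). Either procedure therefore identifies $\mathbf U$ with probability $0.9$. Let $F_{\mathbf U}$ be the unlabeled distribution paired with $P_{\mathbf U}$. Fano's inequality gives, for any $F_*$,
$$ns+m\max_{\mathbf U}\mathrm{KL}(F_{\mathbf U}\|F_*)\ge cKrk.\tag{7}$$

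*Proof of (a).* Take $k=32r$, and let $x'$ denote the first $k$ coordinates. Let $\tilde\gamma$ be the centered Gaussian density with variance $3/2$ in these coordinates and variance $1$ in the others. Put $\tau=e^{-0.09k}$ and $f_0=(1-\tau)\gamma+\tau\tilde\gamma$.

If $|x'|^2\le2k$, Lemma 6(a) and the choice of $\rho$ give $\pi p_U\le\sqrt\pi\,\gamma<(1-\tau)\gamma$. If $|x'|^2>2k$, then for large $r$,
$$\frac{\tilde\gamma}{p_U}\ge(3/2)^{-k/2}\exp\Big(\Big(\frac16-\frac{\rho^2}{2r}\Big)|x'|^2\Big)\ge e^{0.09k}.$$
Thus $f_0>\pi p_U$ everywhere, for every $U$ in the family.

Set $F=K^{-1}\sum_if_0(\cdot-z_i)$ and $Q_{\mathbf U}=(F-\pi P_{\mathbf U})/(1-\pi)$. These are probability distributions, and $\mathrm{TV}(F,G)\le\tau\le\varepsilon/2$. The unlabeled distribution is $F$ for every word, so knowing it gives no information. Eq. (7) becomes $ns\ge cKr^2$, which proves (a).

*Proof of (b).* Take $k=d$ and $E_U=\{|\Pi_Ux|^2\le2r\}$. On $E_U$ we have $\pi u_U\le1$. The chi-square tail bound gives $\gamma(E_U^c)\le e^{-r/8}$, and Jensen's inequality gives $\mathrm E_\gamma u_U^4\le e^{6\rho^2}$. Hence
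$$\int_{E_U^c}(1+u_U^2)\,\gamma\le Ce^{-r/16}.\tag{8}$$

Let $q_U=\kappa(\gamma-\pi p_U)1_{E_U}/(1-\pi)$, where $\kappa$ makes $q_U$ a density. By (8), $|\kappa-1|\le Ce^{-r/16}$. For $f_U=\pi p_U+(1-\pi)q_U$, the function $f_U/\gamma-1$ equals $(\kappa-1)(1-\pi u_U)$ on $E_U$ and $\pi u_U-1$ elsewhere. Therefore
$$\mathrm{KL}(f_U\|\gamma)\le\mathrm E_\gamma(f_U/\gamma-1)^2\le Ce^{-r/16}.$$

Take $Q_{\mathbf U}=K^{-1}\sum_iq_{U_i}(\cdot-z_i)$ and $F_*=G$. By convexity and (7),
$$ns+Cme^{-r/16}\ge cKrd.$$
One of the two terms is at least half the right side, which proves (b). □

**Corollary 2.** Fix $K$, $R>0$ and $\pi$. For $1\le n\le cd^3$ and all $m\ge0$, the infimum of the $\varepsilon$ for which an $\varepsilon$-accurate estimator exists has the order in Eq. (1).

*Proof.* Theorem 1 gives the upper bound. Let $\varepsilon$ be a sufficiently small constant multiple of (1). The restriction on $n$, with $c$ small, ensures $d\ge\varepsilon^{-2}$. The first alternative of Theorem 2(b) then fails. In addition, either its second alternative or the condition of Theorem 2(a) fails. □

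### 4.5. Computation

Chen et al. [4] prove the following algorithmic result. Fix $\alpha,\eta\le1/2$. Suppose that a fraction $\alpha$ of $\mathrm{poly}(d)$ points are independent samples from $\gamma_v$, and the others are arbitrary. Then one can compute in time $\mathrm{poly}(d)$ a list of $\exp(O(\log^2(1/\alpha)/\eta^2))$ vectors which, with probability $0.99$, contains one within $\eta$ of $v$. Lemma 4 transfers this result to arbitrary bounded signals.

**Corollary 3.** Fix $K,R,\varepsilon$ and a lower bound $\pi_0$ on $\pi$. There is an $\varepsilon$-accurate estimator that uses $C_RK\log^2(eK/\pi_0)/\varepsilon^6$ positives, $\mathrm{poly}(d)$ unlabeled samples and $\mathrm{poly}(d)$ operations on real numbers.

*Proof.* Take $H=C_RJ\log^2(eK/\pi_0)$. For each integer $1\le L\le\sqrt H$, run the algorithm of [4] $\lceil H\rceil$ times on fresh samples, with $\alpha=e^{-L}/2$ and $\eta=L/(2\sqrt H)$. Let $\mathcal V$ be the union of the lists. Its size is $e^{O(H)}$.

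Fix $v$ with $F\ge e^{-L}\gamma_v$. A sufficiently large sample from $F$ contains the required fraction of samples from $\gamma_v$ with probability $0.99$. So the conclusion of (3) fails for this $v$ and $L$ with probability at most $0.02^H\le e^{-2H}$.

Apply Fubini's theorem and Markov's inequality. With probability $0.98$, for every component $P_i$, the points $x$ with $L(x)\le\sqrt H$ at which (3) fails for $b(x)$ have $P_i$-measure at most $50Ke^{-2H}\le1/(4J)$. The point $v_0$ in Lemma 4 still exists, and the exceptional points add at most $R'^2/(4J)$ to (4). The proof of Theorem 1(a) therefore applies with different constants.

Ratios of candidate densities depend only on the projection on the affine hull of $\mathcal V$, whose dimension is bounded independently of $d$. After this projection, Steps 2–4 take time independent of $d$, with the probabilities in Step 4 computed to accuracy $c\varepsilon$ by simulation. □

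## 5. Discussion

Theorem 1 supports the expectation behind EL-PUC that unlabeled data can improve the estimate of the positive likelihood. In high dimension the saving is a factor of order $d\varepsilon^2$, which is unbounded. It requires no separation of the classes, no irreducibility and no model of the negative class.

Theorem 2 limits that expectation for every method, including EL-PUC. Even unlimited unlabeled data leave an error of order $n^{-1/6}$ in high dimension. Both likelihoods in the proof of part (a) are positive and have bounded continuous second derivatives, so this example satisfies the assumptions of [15]. Part (b) shows that the saving at high accuracy requires an exponentially large unlabeled sample.

Our results are theoretical, and we report no experiments. The noise law is assumed known, the constants $C_R$ grow like $e^{O(1+R^2)}$, and the running time grows very quickly with $1/\varepsilon$. The lower bounds exploit the freedom of $Q$ and need not hold when the negative class is also modeled.

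## 6. Conclusion

For bounded signals observed through Gaussian noise, unlabeled data remove the dimension from the number of labeled positives needed to learn the likelihood and the maximum likelihood classifier. In high dimension, the optimal number of positives for likelihood estimation falls from order $d/\varepsilon^4$ to order $1/\varepsilon^6$, at the price of $d\exp(\Theta(1/\varepsilon^2))$ unlabeled samples. The optimal power of $\log(eK/\pi)$ and the extension to other noise laws remain open.
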